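# CONVERSE DUALITY IN SET OPTIMIZATION AND OSGOOD'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when an optimal value of the Lagrangian dual of Hernández and Rodríguez-Marín is a primal value. The problem is convex with compact graphs, the multiplier has the form $\psi(\cdot)e$ with $e$ interior to the ordering cone, and the trade-offs of the Lagrangian are bounded by a concave modulus $\omega$. If the image space has finite dimension at least two, converse duality holds for all such data if and only if $\int_0^1dt/\omega(t)=\infty$. When the integral converges, we construct problems in two variables, with a linear constraint and a Slater point, in which a maximal dual value is arbitrarily far from all primal values. A best possible estimate for approximate dual solutions is also obtained.

**Key words:** *set optimization, converse duality, proper efficiency, Osgood condition*

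**Mathematics Subject Classification:** *90C29, 90C46, 49N15*

---

## 1 Introduction

A dual problem is useful to the extent that its solutions say something about the original one. In scalar convex programming with a Slater point, both problems have the same optimal value. In set optimization each problem has a whole family of optimal values, and the two inclusions between these families are separate questions.

Let $F$ and $G$ be set-valued maps from a set $X$ into spaces $Y$ and $Z$, ordered by cones $K$ and $C$, and consider the problem

$$\text{Minimize } F(x)\quad\text{subject to}\quad G(x)\cap -C\neq\emptyset,$$

where sets are compared by the lower set relation of Kuroiwa [15]. Hernández and Rodríguez-Marín [9] associated with it the Lagrangian $L(x,h)=F(x)+(h\circ G)(x)$, where $h$ is a positive linear operator. Their dual problem maximizes over the weakly minimal values of all the maps $L(\cdot,h)$. It extends the vector duals of Tanino and Sawaragi [19] and of Corley [3].

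The strong duality theorem and the multiplier rule of [9] lead from a primal solution to a dual one. Further results in that direction are in [4, 10]. Schrage [18] compares and generalizes the multiplier rules of [3, 4, 10]. All these rules produce operators of the form $h=\psi(\cdot)e$ with $e\in\operatorname{int}(K)$.

The opposite passage is called converse duality. It is known for linear vector problems, see Isermann [13], and for smooth scalar programs under a nonsingularity assumption, see Mangasarian [16]. It is also available for duals built in other ways, from scalarizations, infimal sets or lattice operations, see [14, 8, 7]. The dual of [9] uses only sets that the Lagrangian actually attains. We know of no converse theorem for it.

The following interpretation suggests the right hypothesis. Think of $F(x)$ as the set of cost vectors available under a technology $x$, and of $h$ as a system of charges for scarce resources. Suppose that $x_0$ is an efficient technology under the charges $h_0$. Another technology may be much better in some respects while being worse by at most $t$ in all respects. We ask that its advantage be at most $\omega(t)$. The choice $\omega(t)=Mt$ corresponds to the proper efficiency of Geoffrion [5].

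Our purpose is to find exactly which functions $\omega$ give converse duality for convex problems with compact graphs and multipliers $\psi(\cdot)e$. For $2\le\dim Y<\infty$ the answer is

$$\int_0^1\frac{dt}{\omega(t)}=\infty, \tag{1.1}$$

which is Osgood's uniqueness condition for differential equations [17]. Thus unbounded trade-offs of order $t\log(1/t)$ are admissible, and those of order $t\log^2(1/t)$ are not. For $K=\mathbb R^d_+$ this threshold belongs to set optimization, since we show that every modulus is admissible when the maps are single-valued.

Section 2 contains the notation and the notion of an $\omega$-proper pair. In Section 3 we prove an estimate for approximate dual solutions and deduce converse duality. In Section 4 we construct the problems which show that neither the estimate nor condition (1.1) can be improved.

## 2 Notations

In what follows, $Y$ and $Z$ are nonzero real normed spaces, and $K\subset Y$ and $C\subset Z$ are closed, pointed, solid convex cones with positive dual cones $K^+$ and $C^+$. We fix $e\in\operatorname{int}(K)$. For nonempty $A,B\subset Y$ we write

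$$A\le^l B\ \text{ if }\ B\subset A+K,\qquad A\ll^l B\ \text{ if }\ B\subset A+\operatorname{int}(K),$$

and $A\sim^l B$ if $A\le^l B$ and $B\le^l A$.

A member $A$ of a family of sets is *l-minimal* if every member $B$ with $B\le^l A$ satisfies $A\le^l B$. Reversing the relation defines *l-maximal* members, and using $\ll^l$ defines the *weak* notions.

Let $F\colon X\to2^Y$ and $G\colon X\to2^Z$ have nonempty values. The primal problem is

$$(SOP)\qquad l-\mathrm{WMin}\,\{F(x): x\in\Omega\},\qquad \Omega=\{x\in X: G(x)\cap-C\ne\emptyset\}.$$

The sets $F(x)$ with $x\in\Omega$ are the *primal values*. A *Slater point* is an $x\in X$ with $G(x)\cap-\operatorname{int}(C)\neq\emptyset$.

We call (SOP) *compact convex* if $X$ is a nonempty convex subset of a normed space, the graphs of $F$ and $G$ are compact, $F$ is $K$-convex and $G$ is $C$-convex. Here $K$-convexity means that

$$\alpha F(x)+(1-\alpha)F(x')\subset F(\alpha x+(1-\alpha)x')+K\quad\text{for } x,x'\in X,\ \alpha\in(0,1).$$

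All problems below are compact convex.

Let $\mathcal L_+(Z,Y)$ be the set of continuous linear maps $h$ with $h(C)\subset K$. For $\psi\in C^+$ we put $h_\psi=\psi(\cdot)e$. As in [9], $(x,h)\in X\times\mathcal L_+(Z,Y)$ is a *feasible pair* if $L(x,h)=F(x)+h(G(x))$ is weakly l-minimal in $\{L(x',h):x'\in X\}$. In that case $L(x,h)$ is a *dual value*. The dual problem is

$$(SOP^*)\qquad l-\mathrm{WMax}\,\{L(x,h): (x,h)\text{ is a feasible pair}\}.$$

Since $h(G(x))$ meets $-K$ when $x\in\Omega$, we have

$$L(x,h)\le^l F(x)\quad\text{for } x\in\Omega,\ h\in\mathcal L_+(Z,Y). \tag{2.1}$$

We use a standard scalarization, see [6, 11]. For nonempty compact $A,D\subset Y$ let

$$\gamma(A,D)=\min\{t\in\mathbb R: A\le^l D+te\}.$$

**Lemma 2.1.** *For nonempty compact sets $A,B,D\subset Y$ the following statements hold:*

(i) *The minimum exists, $\gamma(D,D)=0$ and $\gamma(A+se,D)=\gamma(A,D)+s$ for $s\in\mathbb R$.*

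(ii) *If $A\le^l B$ then $\gamma(A,D)\le\gamma(B,D)$. If $A\ll^l B$ the inequality is strict.*

(iii) *The function $x\mapsto\gamma(F(x),D)$ is convex and lower semicontinuous.*

*Proof.* (i) The set of $t$ with $D+te\subset A+K$ is closed and is stable under increasing $t$. It is nonempty because $e\in\operatorname{int}(K)$. If $\varphi\in K^+$ and $\varphi(e)=1$, it is bounded below by $\min\varphi(A)-\min\varphi(D)$. The assertions follow.

(ii) The first claim is transitivity. If the compact set $B$ lies in the open set $A+\operatorname{int}(K)$, then $A+se\le^l B$ for some $s>0$, and (i) applies.

(iii) The epigraph is the intersection over $y\in D$ of the sets $\{(x,t):y+te\in F(x)+K\}$. These are convex because $F$ is $K$-convex, and closed because its graph is compact. □

By (ii), two compact sets cannot satisfy both $A\ll^l B$ and $B\ll^l A$. So weak l-minimality of $A$ simply means that no member $B$ satisfies $B\ll^l A$, and similarly for weak l-maximality.

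A *modulus* is a continuous, concave, strictly increasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Definition 2.2.** Let $\omega$ be a modulus and $\varepsilon\ge0$. A pair $(x_0,h_0)\in X\times\mathcal L_+(Z,Y)$ is

(i) *$\omega$-proper* if, for all $x\in X$ and $t\ge0$,

$$L(x,h_0)\le^l L(x_0,h_0)+te\quad\text{implies}\quad L(x_0,h_0)\le^l L(x,h_0)+\omega(t)e;$$

(ii) *$\varepsilon$-maximal* if it is feasible and no dual value $B$ satisfies $L(x_0,h_0)+\varepsilon e\ll^l B$.

The $0$-maximal pairs are those which solve (SOP\*) in the sense of [9, Definition 3.2].

Taking $t=0$ in (i) shows that $x_0$ is an l-minimal solution for $L(\cdot,h_0)$. By Lemma 2.1, l-minimality implies

$$\gamma(L(x,h_0),L(x_0,h_0))\ge0\quad\text{for } x\in X, \tag{2.2}$$

so an $\omega$-proper pair is feasible.

**Remark 2.3.** For single-valued maps and $K=\mathbb R^d_+$, properness with a linear modulus is Geoffrion's notion [5]. Compare also the super efficiency of Borwein and Zhuang [2].

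General moduli fill the gap between this notion and l-minimality. Indeed, let $F$ and $G$ be continuous in the Hausdorff distance and let $D=L(x_0,h_0)$ be l-minimal for $L(\cdot,h_0)$. The function

$$w(t)=\sup\{\gamma(D,L(x,h_0)):\gamma(L(x,h_0),D)\le t\}$$

is bounded and, by compactness, tends to $0$ with $t$. It is therefore majorized by a modulus $\omega$, and $(x_0,h_0)$ is $\omega$-proper.

## 3 Converse Duality in $2^Y$

For a modulus $\omega$ and $\varepsilon\ge0$ we put

$$\rho_\varepsilon(t)=\exp\left(-\int_0^t\frac{dr}{\varepsilon+\omega(r)}\right),$$

with $\exp(-\infty)=0$. Condition (1.1) says that $\rho_0(t)=0$ for all $t>0$.

We begin with a lemma in the plane. Its last step is the usual integration of a differential inequality, as in Osgood [17] and Bihari [1].

**Lemma 3.1.** *Let $S\subset[0,\infty)\times\mathbb R$ contain the point $(0,\kappa)$. Assume that for each $s\in(0,1]$ the function $(m,q)\mapsto m+sq$ attains its minimum $V(s)$ over $S$ at a point $(m_s,q_s)$ such that*

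$$sq_s\le\varepsilon+\omega(m_s). \tag{3.1}$$

*Then $V(1)\le t+\kappa\rho_\varepsilon(t)$ for every $t>0$.*

*Proof.* For $m>0$ define

$$p(m)=\sup_{0<s\le1}\frac{V(s)-m}{s}.$$

The function $V$ is upper semicontinuous, being an infimum of affine functions, and $V(s)\le\kappa s$. Thus the quotient tends to $-\infty$ as $s\to0$, and the supremum is attained. Moreover, $p$ is convex and $V(1)-m\le p(m)\le\kappa$.

Fix $m>0$ and let $s$ attain the supremum. For $0<r<s$ we have

$$m_r+rq_r=V(r)\le m+rp(m),\qquad m+sp(m)=V(s)\le m_r+sq_r.$$

Adding these inequalities gives $q_r\ge p(m)$, and then the first one gives $m_r\le m$. By (3.1),

$$rp(m)\le rq_r\le\varepsilon+\omega(m_r)\le\varepsilon+\omega(m).$$

Letting $r\to s$ we obtain $sp(m)\le\varepsilon+\omega(m)$.

On the other hand, $-1/s$ is a subgradient of $p$ at $m$. Therefore, wherever $p$ is differentiable,

$$p'(m)\le-\frac{p(m)}{\varepsilon+\omega(m)}.$$

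As $p$ is locally Lipschitz on $(0,\infty)$, integration yields, for $0<m<t$,

$$V(1)-t\le p(t)\le p(m)\exp\left(-\int_m^t\frac{dr}{\varepsilon+\omega(r)}\right).$$

It remains to use $p(m)\le\kappa$ and to let $m\to0$. □

The next theorem says that, at a cost $t$ in the objective, the constraint residual of an approximate dual solution can be multiplied by $\rho_\varepsilon(t)$. No constraint qualification is needed.

**Theorem 3.2 (Approximate Converse Duality).** *Let (SOP) be compact convex and let $h_0=h_{\psi_0}$ with $\psi_0\in C^+$. Assume that $(x_0,h_0)$ is $\omega$-proper and $\varepsilon$-maximal, and let $z_0$ minimize $\psi_0$ on $G(x_0)$. Then for every $t>0$ there exists $x\in X$ such that, with $\lambda=\rho_\varepsilon(t)$,*

$$\lambda z_0\in G(x)+C\quad\text{and}\quad F(x)+\lambda h_0(z_0)\le^l L(x_0,h_0)+te. \tag{3.2}$$

*Proof.* Put $D=L(x_0,h_0)$ and $f(x)=\gamma(F(x),D)$. For $\psi\in C^+$ we have $L(x,h_\psi)\sim^l F(x)+\big(\min\psi(G(x))\big)e$, and hence

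$$\gamma(L(x,h_\psi),D)=f(x)+\min\psi(G(x)). \tag{3.3}$$

Let $\theta(\psi)$ be the minimum of $f(x)+\psi(z)$ over $(x,z)\in\operatorname{Graph}(G)$. It exists by Lemma 2.1(iii). We first prove that

$$\theta(\psi)\le t+\lambda(\psi-\psi_0)(z_0)\quad\text{for all }\psi\in C^+. \tag{3.4}$$

Fix $\psi\in C^+$ and consider

$$S=\big\{\big(f(x)+\psi_0(z),\,(\psi-\psi_0)(z)\big):(x,z)\in\operatorname{Graph}(G)\big\}.$$

By (2.2) and (3.3), the first coordinate is nonnegative on $S$, and $(x_0,z_0)$ gives the point $(0,\kappa)$ with $\kappa=(\psi-\psi_0)(z_0)$.

For $s\in(0,1]$ put $\psi_s=(1-s)\psi_0+s\psi$ and $h_s=h_{\psi_s}$. Let $(x_s,z_s)$ attain $\theta(\psi_s)$. The corresponding point $(m_s,q_s)$ minimizes $m+sq$ on $S$. By (3.3), $x_s$ minimizes $\gamma(L(\cdot,h_s),D)$, so $(x_s,h_s)$ is a feasible pair by Lemma 2.1(ii). Since $z_s$ minimizes $\psi_s$ on $G(x_s)$,

$$L(x_s,h_s)\sim^l F(x_s)+(\psi_0(z_s)+sq_s)e.$$

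Again by (3.3), $L(x_s,h_0)\le^l D+m_se$. Properness now gives

$$D\le^l L(x_s,h_0)+\omega(m_s)e\le^l F(x_s)+(\psi_0(z_s)+\omega(m_s))e.$$

Consequently,

$$D+(sq_s-\omega(m_s))e\le^l L(x_s,h_s).$$

If (3.1) failed, we would have $D+\varepsilon e\ll^l L(x_s,h_s)$, contrary to $\varepsilon$-maximality. So Lemma 3.1 applies, and (3.4) follows because $V(1)=\theta(\psi)$.

We now show that (3.4) implies the solvability of (3.2), for any real $t$ and $\lambda$. The set

$$E=\{(r,z)\in\mathbb R\times Z: f(x)\le r\text{ and } z\in G(x)+C\text{ for some } x\in X\}$$

is convex. It is closed because $f$ is lower semicontinuous and $\operatorname{Graph}(G)$ is compact. We must prove that it contains $(\bar r,\bar z)=(t-\lambda\psi_0(z_0),\lambda z_0)$.

Otherwise, strict separation gives $\alpha\in\mathbb R$ and $\psi\in Z^*$ with

$$\alpha\bar r+\psi(\bar z)<\inf\{\alpha r+\psi(z):(r,z)\in E\}.$$

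Since $E+\mathbb R_+\times C=E$, we have $\alpha\ge0$ and $\psi\in C^+$. As $r$ is bounded below on $E$, the inequality survives a small increase of $\alpha$. We may thus normalize $\alpha=1$. The infimum is then $\theta(\psi)$, which contradicts (3.4). □

**Theorem 3.3 (Converse Duality).** *Let (SOP) be compact convex, let $h_0=h_{\psi_0}$ with $\psi_0\in C^+$, and let $\omega$ satisfy (1.1). If $(x_0,h_0)$ is $\omega$-proper and $0$-maximal, then there is an l-minimal solution $\bar x\in\Omega$ of (SOP) such that*

$$F(\bar x)\sim^l L(\bar x,h_0)\sim^l L(x_0,h_0)\quad\text{and}\quad(h_0\circ G)(\bar x)\subset K.$$

*Proof.* We keep the previous notation. By (1.1), inequality (3.4) holds with $\lambda=0$ for every $t>0$. Hence

$$\theta(\psi)\le0\quad\text{for all }\psi\in C^+. \tag{3.5}$$

The separation argument with $t=\lambda=0$ gives $\bar x\in\Omega$ with $F(\bar x)\le^l D$.

Let $x\in\Omega$ be any point with $F(x)\le^l D$. By (2.1), $L(x,h_0)\le^l F(x)\le^l D$. Since $D$ is l-minimal for $L(\cdot,h_0)$, these three sets are equivalent. This proves the stated equivalences and the l-minimality of $\bar x$.

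Finally, $\gamma(L(\bar x,h_0),D)=f(\bar x)=0$. So (3.3) gives $\min\psi_0(G(\bar x))=0$, and $(h_0\circ G)(\bar x)\subset K$. □

The pair $(\bar x,h_0)$ satisfies all the hypotheses of the strong duality theorem [9, Theorem 3.5]. Thus, under our assumptions, that theorem accounts for the given dual solution. The pair is also a saddle point: it is l-minimal in $x$, and $L(\bar x,h)\le^l L(\bar x,h_0)$ for every $h\in\mathcal L_+(Z,Y)$ by (2.1).

For single-valued constraints, multipliers of any rank can be treated.

**Corollary 3.4.** *Let (SOP) be compact convex with $G$ single-valued. Let $(x_0,h_0)\in X\times\mathcal L_+(Z,Y)$ be $\omega$-proper and $0$-maximal, where $\omega$ satisfies (1.1). Then the following statements hold:*

(i) *There is $\bar x\in\Omega$ with $L(\bar x,h_0)\sim^l L(x_0,h_0)$.*

(ii) *If there is $\beta>0$ such that $h_0(c)\in\beta\|h_0(c)\|e+K$ for all $c\in C$, then the conclusion of Theorem 3.3 holds.*

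*Proof.* Suppose that $h_0=h'+h_{\psi_0}$ with $h'\in\mathcal L_+(Z,Y)$ and $\psi_0\in C^+$. The problem with objective $F+h'\circ G$ is compact convex, and its Lagrangian at $h$ is $L(\cdot,h'+h)$. Its dual values are therefore dual values of (SOP), and Theorem 3.3 applies to its pair $(x_0,h_{\psi_0})$. We obtain $\bar x\in\Omega$ with $L(\bar x,h_0)\sim^l L(x_0,h_0)$ and $\psi_0(G(\bar x))=0$.

For (i), take $\psi_0=0$. For (ii), take $\psi_0=\beta\,\varphi\circ h_0$ with $\varphi\in K^+$ of norm one. The hypothesis shows that $h'=h_0-h_{\psi_0}$ is positive, and that $h_0(c)=0$ whenever $c\in C$ and $\psi_0(c)=0$. Hence $h_0(G(\bar x))=0$. The l-minimality of $\bar x$ follows as in Theorem 3.3. □

In linear vector problems every efficient point is properly efficient, see Isermann [12]. The corresponding fact for sets removes the modulus from the polyhedral case.

**Corollary 3.5.** *Let all spaces be finite dimensional, let $K$ be polyhedral, and let the graphs of $F$ and $G$ be convex polytopes. Let $h_0=h_{\psi_0}$ with $\psi_0\in C^+$. If $(x_0,h_0)$ is $0$-maximal and $x_0$ is l-minimal for $L(\cdot,h_0)$, then the conclusion of Theorem 3.3 holds.*

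*Proof.* A set-valued map whose graph is a convex polyhedron is Lipschitz on its domain in the Hausdorff distance [20]. This applies to $x\mapsto L(x,h_0)+K$. Since $D=L(x_0,h_0)$ is a polytope, it also applies to

$$t\mapsto X_t=\{x\in X: D+te\subset L(x,h_0)+K\}.$$

So, for $t\geq 0$, each $x\in X_t$ is within distance $M_1t$ of some $x'\in X_0$. By l-minimality, $L(x',h_0)+K=D+K$. Hence every point of $L(x,h_0)$ is within distance $M_2t$ of $D+K$, and $L(x,h_0)+Mte\subset D+K$. The constants do not depend on $x$ or $t$. Apply Theorem 3.3 with $\omega(t)=Mt$. □

The modulus is also unnecessary in multiobjective programming, because there the rows of the multiplier can be changed independently.

**Proposition 3.6.** *Let (SOP) be compact convex with $Y=\mathbb R^d$, $K=\mathbb R^d_+$ and $F$, $G$ single-valued. Let $h_0=h_{\psi_0}$ with $\psi_0\in C^+$. If $(x_0,h_0)$ is $0$-maximal and $x_0$ is minimal for $L(\cdot,h_0)$, then the conclusion of Theorem 3.3 holds.*

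*Proof.* After scaling the coordinates, $e=(1,\dots,1)$. The maps $F$ and $G$ are continuous because their graphs are compact. It suffices to prove (3.5). Fix $\psi\in C^+$ and put

$$u(x)=L(x,h_0)-L(x_0,h_0),\qquad m=\max_i u_i,\qquad q=(\psi-\psi_0)\circ G.$$

Then $m\ge0$ by (2.2). Suppose that $\tau=\theta(\psi)=\min(m+q)$ is positive.

Let $x_s$ minimize $m+sq$. Then $m(x_s)\le s(q(x_0)-q(x_s))\to0$ as $s\to0$. Any cluster point $x'$ satisfies $u(x')\in-K$, so $u(x')=0$ by minimality. Thus $u(x_s)\to0$. Fix $s\in(0,1)$ with $|u_i(x_s)|<\tau/2$ for all $i$. Then $q(x_s)>\tau/2$.

Let $I=\{i:u_i(x_s)=m(x_s)\}$. Let $h\in\mathcal L_+(Z,Y)$ have $i$th row $(1-s)\psi_0+s\psi$ for $i\in I$, and $\psi$ otherwise. The function $\max_{i\in I}(u_i+sq)$ is convex and agrees with $m+sq$ near $x_s$. So $x_s$ minimizes it on $X$, and $(x_s,h)$ is a feasible pair.

The $i$th coordinate of $L(x_s,h)-L(x_0,h_0)$ is $m(x_s)+sq(x_s)$ for $i\in I$, and $u_i(x_s)+q(x_s)$ otherwise. All these numbers are positive, which contradicts $0$-maximality. □

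## 4 A Family of Extremal Problems

In this section we show that the factor $\rho_\varepsilon(t)$ is best possible. The construction works for every ordering cone in finite dimension at least two and for every prescribed multiplier.

**Theorem 4.1.** *Assume that $2\le\dim Y<\infty$. Let $h_0\in\mathcal L_+(Z,Y)$, $a>0$, $\varepsilon\ge0$, and let $\omega$ be a modulus with $\int_0^1dt/(\varepsilon+\omega(t))<\infty$. Then there is a compact convex problem with $X\subset\mathbb R^2$, $F$ continuous with convex graph, $G$ single-valued and linear, and a Slater point, together with $x_0\in X$, such that the following statements hold:*

(i) *$L(x_0,h_0)=\{0\}$, and $(x_0,h_0)$ is $\omega$-proper.*

(ii) *$(x_0,h_0)$ is $\varepsilon$-maximal. If $\varepsilon=0$, then $\{0\}$ is even l-maximal among all dual values.*

(iii) *If $G(x_0)=\{z_0\}$ and (3.2) holds for some $x\in X$, $t\ge0$ and $\lambda\in\mathbb R$, then*

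$$\lambda\ge\frac{\rho_\varepsilon(t)-\rho_\varepsilon(a)}{1-\rho_\varepsilon(a)}.$$

(iv) *Every primal value $P$ satisfies $\gamma(P,\{0\})\ge a$ and is incomparable with $\{0\}$ for $\le^l$.*

*Proof.* Denote by $g(t)$ the quotient in (iii). The function $\rho_\varepsilon$ is the exponential of a convex function. So $g$ is continuous, convex and strictly decreasing, with $g(0)=1$ and $g(a)=0$. Whenever $\varepsilon+\omega(t)>0$, its right derivative satisfies

$$-g'(t)=\frac{\rho_\varepsilon(t)}{(1-\rho_\varepsilon(a))(\varepsilon+\omega(t))}>\frac{g(t)}{\varepsilon+\omega(t)}. \tag{4.1}$$

Choose $\varphi_0\in\operatorname{int}(K^+)$ with $\varphi_0(e)=1$. The set $\Delta=\{k\in K:\varphi_0(k)=1\}$ is compact and convex and contains $e$. For $t\ge0$ put

$$A(t)=te+(t+\omega(t))(\Delta-e)=(t+\omega(t))\Delta-\omega(t)e.$$

Since $0\in\Delta-e$ and $t+\omega(t)$ is concave and increasing, the map $A$ has a convex graph, and

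$$\varphi_0(A(t))=\{t\},\qquad A(t)+(t'-t)e\subset A(t')\quad\text{for } t\le t'. \tag{4.2}$$

We claim that, for $y\in Y$,

$$A(t)+y\subset K\quad\text{if and only if}\quad y\in\omega(t)e+K. \tag{4.3}$$

Sufficiency is clear. Conversely, every $\varphi$ on the boundary of $K^+$ has $\min\varphi(\Delta)=0$, so the inclusion gives $\varphi(y-\omega(t)e)\ge0$. As $\dim Y\ge2$, the pointed cone $K^+$ is the convex hull of its boundary. The bipolar theorem then gives $y-\omega(t)e\in K$.

Fix $c\in\operatorname{int}(C)$, and choose $b>a$ so close to $a$ that

$$|g(b)|\,\varphi_0(h_0(c))<\omega(a). \tag{4.4}$$

Define

$$X=\{(t,r):0\le t\le b,\ g(t)\le r\le1\},\qquad x_0=(0,1),$$

$$F(t,r)=A(t)-r\,h_0(c),\qquad G(t,r)=\{rc\}.$$

This problem has the stated regularity. Its feasible set is $\Omega=\{(t,r)\in X:r\le0\}$, and $(b,g(b))$ is a Slater point. Its Lagrangian is

$$L((t,r),h)=A(t)+rv,\quad\text{where } v=(h-h_0)(c).$$

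Let us prove (i). We have $L(x_0,h_0)=A(0)=\{0\}$. If $A(t')\le^l\{te\}$, then applying $\varphi_0$ gives $t'\le t$. Hence $A(t')+\omega(t)e\subset K$ by (4.3), which is the required relation.

To prove (ii), let $((t,r),h)$ be a feasible pair with $\{\varepsilon e\}\le^l A(t)+rv$. By (4.3),

$$rv\in(\varepsilon+\omega(t))e+K. \tag{4.5}$$

It is enough to show that $\varepsilon=t=0$ and $v=0$, for then the value of the pair is $\{0\}$.

Suppose first that $\varepsilon+\omega(t)>0$, so that $rv\in\operatorname{int}(K)$. If $r<0$, then $(t,0)\in X$ and $A(t)\ll^l A(t)+rv$, contrary to feasibility of the pair. Thus $r>0$ and $v\in\operatorname{int}(K)$. Feasibility now forces $r=g(t)$, since otherwise $r$ could be decreased. In particular $t<a$.

By (4.1) there is $t'\in(t,a)$ with

$$(g(t)-g(t'))\,\frac{\varepsilon+\omega(t)}{g(t)}>t'-t.$$

Together with (4.5), this gives $(g(t)-g(t'))v-(t'-t)e\in\operatorname{int}(K)$. Then (4.2) yields

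$$A(t)+g(t)v\subset A(t')+g(t')v+\operatorname{int}(K),$$

which again contradicts feasibility.

Hence $\varepsilon=t=0$, and so $r=1$ and $v\in K$. Suppose that $v\ne0$ and put $\mu=\varphi_0(v)>0$. By (4.1), $-g'(t')\to\infty$ as $t'\to0$. So there is $t'\in(0,a)$ with $(1-g(t'))\mu>t'$. Choose $\beta$ such that

$$t'<\beta<\min\{t'+\omega(t'),\ (1-g(t'))\mu\}.$$

Since $v/\mu\in\Delta$, the point $y=t'e+\beta(v/\mu-e)$ belongs to $A(t')$. Moreover,

$$v-y-g(t')v=\Big(1-g(t')-\frac\beta\mu\Big)v+(\beta-t')e\in\operatorname{int}(K).$$

Thus $L((t',g(t')),h)\ll^l\{v\}=L(x_0,h)$, a contradiction. This proves (ii).

For (iii), note that $z_0=c$, and let $x=(t',r)$ satisfy (3.2). The first condition gives $r\le\lambda$. The second one reads

$$te\in A(t')+(\lambda-r)h_0(c)+K,$$

and applying $\varphi_0$ gives $t'\le t$. Therefore $\lambda\ge r\ge g(t')\ge g(t)$.

Finally, let $P=F(t,r)$ with $(t,r)\in\Omega$. Then $t\ge a$ and $g(b)\le r\le0$. So $\varphi_0\ge a$ on $P$, which implies $\gamma(P,\{0\})\ge a$ and excludes $P\le^l\{0\}$. If $\{0\}\le^l P$, then (4.3) gives $|r|\varphi_0(h_0(c))\ge\omega(t)\geq\omega(a)$, contrary to (4.4). This proves (iv). □

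**Example 4.2.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $e=(1,1)$, $Z=\mathbb R$, $C=\mathbb R_+$, $h_0=0$, $\varepsilon=0$ and $\omega(t)=\sqrt t$. With $\varphi_0(y)=(y_1+y_2)/2$, the values of $F$ are the segments

$$F(t,r)=\big[(2t+\sqrt t,\,-\sqrt t),\ (-\sqrt t,\,2t+\sqrt t)\big].$$

Here $\rho_0(t)=\exp(-2\sqrt t)$, and the constraint is $r\le0$. The primal values are the segments with $a\le t\le b$. Nevertheless $\{0\}$ is an l-maximal dual value. By Proposition 3.6, this behaviour is impossible for single-valued maps with the same cones.

Combining Theorems 3.3 and 4.1, the latter with $\varepsilon=0$, we obtain the announced characterization.

**Corollary 4.3.** *Assume that $2\le\dim Y<\infty$. Let $h_0=h_{\psi_0}$ with $\psi_0\in C^+$, and let $\omega$ be a modulus. The following statements are equivalent:*

(i) *$\int_0^1dt/\omega(t)=\infty$.*

(ii) *In every compact convex problem, the value of each $\omega$-proper, $0$-maximal pair $(x_0,h_0)$ is equivalent to an l-minimal primal value.*

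(iii) *In every compact convex problem with $X\subset\mathbb R^2$, a linear constraint and a Slater point, each l-maximal dual value given by an $\omega$-proper pair $(x_0,h_0)$ is comparable with some primal value.*

**Remark 4.4.** A modulus grows at most linearly at infinity, so $\rho_\varepsilon(a)\to0$ as $a\to\infty$. Hence, for $2\le\dim Y<\infty$, Theorem 4.1(iii) shows that the factor $\rho_\varepsilon(t)$ in Theorem 3.2 cannot be replaced by a smaller nonnegative number, for any $\omega$, $\varepsilon$ and $t>0$.

For Geoffrion's modulus $\omega(t)=Mt$ and $\varepsilon>0$ the factor is

$$\rho_\varepsilon(t)=(1+Mt/\varepsilon)^{-1/M}.$$

So, for fixed $M$ and $\varepsilon\to0$, both $t$ and $\lambda$ in (3.2) can be made $O(\varepsilon^{1/(M+1)})$. The problems of Theorem 4.1 with $a=1$, which depend on $\varepsilon$, show that they cannot both be made $o(\varepsilon^{1/(M+1)})$.

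**Remark 4.5.** The restriction on the multiplier in Theorem 3.3 is also needed. Let $\dim Y<\infty$, and suppose that $h_0\in\mathcal L_+(Z,Y)$ is not of the form $\psi(\cdot)k$ with $\psi\in C^+$ and $k\in\operatorname{int}(K)$. Then its range contains a vector $v=h_0(z)$ outside $K\cup-\operatorname{int}(K)$. Indeed, if the rank is at least two, take $v\ne0$ in the kernel of some $\varphi_0\in\operatorname{int}(K^+)$. If the rank is one, the range is spanned by a boundary point $k$ of $K$, and we take $v=-k$.

Let $X=\{x_0\}$, $F(x_0)=\{0\}$ and $G(x_0)=[0,z]$. Every dual value contains $0$, while $0\notin[0,v]+\operatorname{int}(K)$. So $(x_0,h_0)$ is $0$-maximal, and it is $\omega$-proper for every $\omega$. Its value $[0,v]$ is not equivalent to the only primal value $\{0\}$.

In conclusion, for compact convex problems with $2\le\dim Y<\infty$ and multipliers $\psi(\cdot)e$, Osgood's condition describes exactly the trade-off bounds under which the strong duality theorem of [9] can be reversed. The example in Remark 4.5 relies on maximality being weak. We have not decided whether Theorem 3.3 holds for arbitrary positive operators when the dual value is assumed l-maximal.
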